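\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\newcommand{\bp}{\mathbf p}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Tight Query--Space Tradeoffs for Quantum Estimation of R\'enyi Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how memory affects the number of purified quantum queries needed to estimate the R\'enyi entropy $H_\alpha(\bp)$ of a distribution on $n$ symbols to additive error $\eps$. With $S$ qubits, the query complexity is, up to polylogarithmic factors,
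\[
\frac{\sqrt n}{\eps\sqrt S}+\sqrt{\frac n\eps}+\frac{n^{\frac12-\frac1{2\alpha}}}{\eps}\quad(1<\alpha<2),\qquad
\frac{n^{\frac1{2\alpha}}}{\eps\sqrt S}+\Big(\frac n\eps\Big)^{\frac1{2\alpha}}+\frac{n^{\frac1{2\alpha}-\frac12}}{\eps}\quad(0<\alpha<1).
\]
Thus the upper bounds of Xiong, Gao, and Li can be divided by $\sqrt S$ until a memory-independent limit is reached, and no algorithm does better. The lower bounds allow arbitrary quantum channels between queries. For $\alpha>2$, we improve the bound $\tO(n^{1-1/\alpha}/\eps)$ even in polylogarithmic space. For non-integer $\alpha>2$, our tradeoff is tight when $\eps\le1/n$. We also show that the exponent $1-1/\alpha$ cannot be lowered in subpolynomial space.
\end{abstract}

\section{Introduction}

The R\'enyi entropy of order $\alpha\neq1$ of a distribution $\bp=(p_i)_{i=1}^n$ is
\[
H_\alpha(\bp)=\frac{\log P_\alpha(\bp)}{1-\alpha},\qquad P_\alpha(\bp)=\sum_{i=1}^np_i^\alpha .
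\]
Estimating it for an unknown $\bp$ is a standard test of how much can be learned about a distribution without reconstructing it. In the quantum version of the problem, the algorithm may run a unitary that prepares a purification of $\bp$, and may also run it backwards.

For non-integer orders, the best general upper bounds are due to Xiong, Gao, and Li~\cite{xgl} (see also~\cite{xgwl}). They reach additive error $\eps$ with
\begin{equation}\label{eq:old}
\tO\Big(\frac{n^{\max\{1/2,\,1-1/\alpha\}}}{\eps}\Big)\quad(\alpha>1),\qquad
\tO\Big(\frac{n^{1/(2\alpha)}}{\eps^{\max\{1,\,1/(2\alpha)\}}}\Big)\quad(0<\alpha<1)
\end{equation}
queries. The lower bounds of Xiong, Gao, Wang, and Li~\cite{xgwl} are, respectively,
\begin{equation}\label{eq:oldlower}
\widetilde\Omega\Big(\frac{\sqrt n}{\eps^{1/(2\alpha)}}+\frac{n^{1/2-1/(2\alpha)}}\eps\Big),\qquad
\widetilde\Omega\Big(\Big(\frac n\eps\Big)^{1/(2\alpha)}+\frac{n^{1/(2\alpha)-1/2}}\eps\Big).
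\end{equation}
These match \eqref{eq:old} jointly in $n$ and $\eps$ only for $\alpha\le1/2$.

The estimators behind \eqref{eq:old} need very little memory, whereas \eqref{eq:oldlower} does not take memory into account. This leads to the following question:
\begin{quote}
How many queries does R\'enyi entropy estimation take on a quantum computer with $S$ qubits?
\end{quote}

\subsection{Main results}

We answer this question for all $\alpha\in(0,1)\cup(1,2)$, and for larger non-integer orders at high precision. The order is always fixed. A tilde hides polylogarithmic factors in $n$, $1/\eps$, and the inverse failure probability. In this overview the oracle acts on polylogarithmically many qubits, and $S$ exceeds a suitable polylogarithm. Put
\begin{equation}\label{eq:T}
\mathcal T_\alpha(n,\eps,S)=
\begin{cases}
\dfrac{\sqrt n}{\eps\sqrt S}+\sqrt{\dfrac n\eps}+\dfrac{n^{1/2-1/(2\alpha)}}{\eps},&\alpha>1,\\[3mm]
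\dfrac{n^{1/(2\alpha)}}{\eps\sqrt S}+\Big(\dfrac n\eps\Big)^{1/(2\alpha)}+\dfrac{n^{1/(2\alpha)-1/2}}{\eps},&0<\alpha<1.
\end{cases}
\end{equation}

\textit{1) Orders above one:} Theorem~\ref{thm:large} gives an $S$-qubit estimator with $\tO(\mathcal T_\alpha)$ queries for $1<\alpha\le2$. For $\alpha>2$, the first two terms of \eqref{eq:T} are multiplied by $\max\{1,\eps n\}^{1/2-1/\alpha}$. Already in polylogarithmic space, this replaces $n^{1-1/\alpha}/\eps$ in \eqref{eq:old} by
\[
\frac{n^{1-1/\alpha}}{\eps^{1/2+1/\alpha}}+\frac{\sqrt n}{\eps}.
\]

\textit{2) Orders below one:} Theorem~\ref{thm:small} gives $\tO(\mathcal T_\alpha)$ queries for $0<\alpha<1$. This improves \eqref{eq:old} for every order above $1/2$. Both estimators split the alphabet into about $S$ parts, serve one query to every part with $\tO(\sqrt S)$ oracle calls, and add the contributions of the parts in the phase of one qubit.

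\textit{3) Space-dependent lower bounds:} Theorem~\ref{thm:lower} shows that $\widetilde\Omega(\mathcal T_\alpha)$ queries are necessary for every non-integer $\alpha$, every $S$, and every $\eps\le(\log n)^{-2\alpha-4}$. For example, at $\alpha=3/2$ and $\eps=n^{-1/2}$, the earlier bounds leave the range from $n^{2/3}$ to $n$, and the answer is $\widetilde\Theta(n/\sqrt S+n^{3/4})$. It also follows that, for $\alpha<2$, the bounds \eqref{eq:old} are jointly optimal in $n$ and $\eps$ in polylogarithmic space. Theorem~\ref{thm:needle} adds the bound $TS=\widetilde\Omega(n^{1-1/\alpha}/\eps^{1/\alpha})$ for $T$-query algorithms, for every $\alpha>1$ and $\eps\ge1/n$.

For $\alpha>2$ and $\eps\gg1/n$, we do not determine the full tradeoff. We also make no claim about gate complexity.

\subsection{Related works}

\textit{Classical entropy estimation:} The sample complexity of R\'enyi entropy is treated in~\cite{aost,wang}, and entropy estimation with little memory in~\cite{abis,amnw,stream}. Our hard instances use a trigonometric form of the moment-matching idea from classical lower bounds such as~\cite{wuyang}.

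\textit{Quantum entropy estimation:} The bounds \eqref{eq:old} improve on~\cite{liwu,wzl,multilevel}. We take the decomposition into probability levels from Chen et al.~\cite{multilevel}. The uniform choice of labels and the search for the scale of $P_\alpha$ come from~\cite{xgl}, the work closest to ours.

Two recent algorithms save queries by storing more. For $1/2<\alpha<1$, Gao, Xiong, and Li~\cite{gxl} store estimates of all probabilities and estimate $P_\alpha$ additively with $\tO(n^{1/2+1/(2\alpha)}/\eps^{1/(2\alpha)}+n^{1-\alpha}/\eps)$ queries. For R\'enyi entropy, Theorem~\ref{thm:small} improves both terms. For integer orders, Xiong~\cite{xiong} stores collision states and obtains exponents of $n$ below $1-1/\alpha$, using fewer queries than we do at those orders. Theorem~\ref{thm:needle} shows that such exponents require polynomial space. Square-root savings related to our parallel access lemma occur in~\cite{va,hamoudi} and~\cite[Lemma 1]{xiong}.

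\textit{Quantum lower bounds:} Cutting a computation into segments and paying a factor $2^{\cO(S)}$ for the memory goes back to~\cite{bc,ksw}, for problems with many outputs. Recent space lower bounds for short outputs include~\cite{mz,hhl,gjx}, which concern other problems. Our analysis of a segment draws on recording queries in the Fourier basis~\cite{zhandry,lz} and on exponential progress measures~\cite{spalek}. Trigonometric polynomials are a known tool for phase estimation lower bounds~\cite{mdw}. The second-order hybrid argument in Theorem~\ref{thm:needle} is related to the higher-order differences of~\cite{akv}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and the tools. Sections~\ref{sec:large} and~\ref{sec:small} give the estimators. Section~\ref{sec:lower} proves the lower bounds, with one lemma deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

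\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_1$ for the trace norm. Implicit constants may depend on $\alpha$. The power sum $P_\alpha(\bp)$ always lies between $1$ and $n^{1-\alpha}$.

\subsection{Purified quantum query-access with bounded space}

\begin{definition}[\cite{gl,xgl}]
A purified oracle of width $w$ for $\bp$ is a $w$-qubit unitary $U_p$ with
\[
U_p\ket{\mathbf0}=\ket\psi=\sum_{i=1}^n\sqrt{p_i}\ket{\phi_i}\ket i ,
\]
where the $\ket{\phi_i}$ are unknown unit vectors.
\end{definition}

\begin{definition}
An algorithm with $T$ queries and $S$ qubits applies oracle-independent quantum channels to $S$ qubits, interleaved with $T$ calls to controlled $U_p$ or $U_p^\dagger$. It ends with a measurement that has a real outcome.
\end{definition}

The channels are arbitrary and may vary from step to step. Measurements and resets are therefore allowed, and classical memory counts towards $S$.

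\subsection{Singular value transformation and amplification}

A \emph{coin} is a unitary $V$ together with a projector $\Pi$. Its \emph{success vector} is $v=\Pi V\ket{\mathbf0}$, and its \emph{probability} is $a=\|v\|^2$. A call to the coin is a call to controlled $V$ or $V^\dagger$.

\begin{lemma}[\cite{gslw}]\label{lem:tools}
For $\eta\in(0,1/2)$, each of the following can be done with $\cO(1)$ extra qubits.
\begin{enumerate}
\item[(a)] For an even or odd real polynomial $Q$ bounded by $1$ on $[-1,1]$, obtain a coin of probability $Q(\sqrt a)^2$ with $\cO(\deg Q)$ calls. If $Q$ is odd, its success vector is $Q(\sqrt a)v/\sqrt a$.
\item[(b)] For $\gamma\ge1$ with $\gamma a\le1/4$, obtain a coin whose success vector is within $\eta$ of $\sqrt\gamma\,v$, with $\cO(\sqrt\gamma\log(\gamma/\eta))$ calls.
\item[(c)] If $a\ge a_0$, prepare $v/\sqrt a$ to error $\eta$ with $\cO(a_0^{-1/2}\log(1/\eta))$ calls.
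\item[(d)] Given a unitary with a Hermitian top-left block $H$, implement controlled $e^{\ii\tau H}$ to error $\eta$ with $\cO(|\tau|+\log(1/\eta))$ calls.
\end{enumerate}
\end{lemma}

Parts (b) and (d) give a version of the probability-to-phase conversion of~\cite{gaw}.

\begin{lemma}\label{lem:phase}
Suppose that a coin has probability $a\le\bar a$, with $\bar a$ known, and let $\tau>0$. One can apply $\operatorname{diag}(1,e^{\ii\tau a})$ to a qubit and restore the workspace, to error $\eta$, with $(\tau\sqrt{\bar a}+\sqrt\tau+1)\operatorname{polylog}((1+\tau)/\eta)$ calls.
\end{lemma}

\begin{proof}
Let $b=\max\{\bar a,1/\tau\}$ and $\gamma=\max\{1,1/(4b)\}$. If $\gamma>1$, use (b) to amplify the probability to $a'=\gamma a\pm\cO(\eta/(1+\tau))$; otherwise put $a'=a$. For the resulting coin, $\bra{\mathbf0}V^\dagger\Pi V\ket{\mathbf0}=a'$, so two calls block-encode the scalar $a'$. Apply (d) for time $\tau/\gamma$. Up to logarithms, the cost is $\sqrt\gamma(\tau/\gamma+1)=\cO(\tau\sqrt b+1)$.
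\end{proof}

\subsection{Polynomial approximation and hashing}

\begin{lemma}[{\cite[Lemma 6]{wzl}}]\label{lem:power}
For fixed $c>0$, $\beta\in(0,1)$, and $\eta\in(0,1/2)$, there is an even polynomial of degree $\cO(\beta^{-1}\log(1/(\beta\eta)))$ that is bounded by $1$ on $[-1,1]$ and is within $\eta$ of $2^{-c-1}(x/\beta)^c$ on $[\beta/2,\beta]$.
\end{lemma}

\begin{lemma}\label{lem:hash}
Hash $[n]$ into $B$ buckets uniformly and $k$-wise independently. For weights in $[0,y]$ with sum at most $Y$, every bucket has weight at most $2(Y/B+ky)$, except with probability $B2^{-k}$.
\end{lemma}

\begin{proof}
Expand the $k$th moment of a bucket's weight one factor at a time. Each factor contributes at most $Y/B$ from new labels and at most $ky$ from repeated ones. The moment is therefore at most $(Y/B+ky)^k$. Apply Markov's inequality and a union bound.
\end{proof}

When $B\le n$ is a power of two, such a hash function can be stored in $\cO(k\log n)$ bits.

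\section{SPACE-BOUNDED R\'ENYI ENTROPY ESTIMATOR ($\alpha>1$)}\label{sec:large}

\begin{theorem}\label{thm:large}
Fix $\alpha>1$. For any $\eps,\delta\in(0,1)$ and any integer $s\ge1$, one can estimate $H_\alpha(\bp)$ to additive error $\eps$ with probability at least $1-\delta$ using $\tO(sw)$ qubits and
\begin{equation}\label{eq:large}
\tO\left(\Xi\cdot\Big(\frac{\sqrt n}{\eps\sqrt s}+\sqrt{\frac n\eps}\Big)+\frac{n^{1/2-1/(2\alpha)}}\eps\right),
\qquad \Xi=\max\{1,\eps n\}^{\max\{0,\,1/2-1/\alpha\}},
\end{equation}
queries to a purified oracle of width $w$.
\end{theorem}

We first show how $s$ computations, called \emph{lanes}, can share the oracle. We then estimate $P_\alpha(\bp)$ from an upper bound on it, and finally remove the need for that bound. The construction is written for all $\alpha\ne1$, since Section~\ref{sec:small} uses it too.

\subsection{Parallel access to disjoint parts of the alphabet}

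\begin{lemma}\label{lem:parallel}
Let $A_1,\dots,A_s\subseteq[n]$ be known disjoint sets. Let $\Pi_j$ project onto the labels in $A_j$, and put $\ket{\psi_j}=\Pi_j\ket\psi$. For $\eta\in(0,1/2)$, there are coins $U_j$ on separate registers, with success vectors $\ket{\psi_j}/2$, such that $\bigotimes_jU_j^{\sigma_j}$ can be implemented to error $\eta$ with $\sqrt s\operatorname{polylog}(s/\eta)$ queries and $\cO(sw)$ qubits. Here $\sigma_j\in\{0,1,-1\}$ is read coherently from a register of lane $j$.
\end{lemma}

\begin{proof}
Give each lane a flag qubit and a $w$-qubit register. Write $\ket\bot$ for their all-zero state, and identify a $w$-qubit vector $v$ with the lane state $\ket1v$. Take one further $w$-qubit register, shared by all lanes.

Let $J_j$ map the lanes and the shared register to the lanes alone, as follows. It sends $\ket\bot_j\otimes v$ to $\sigma_j\Pi_jv$, placed in lane $j$. It vanishes when lane $j$ is orthogonal to $\ket\bot$, and it acts trivially on the other lanes. Then $\|J_j\|\le1$. For $j\ne l$ we have $J_jJ_l^\dagger=0$, because $\Pi_j\Pi_l=0$. Hence
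\[
\Big\|\sum_jJ_j\Big\|^2=\Big\|\sum_jJ_jJ_j^\dagger\Big\|\le s .
\]
So $s^{-1/2}\sum_jJ_j$ is a known contraction, and is a block of a unitary that uses one more qubit. Preparing $\ket\psi$ in the shared register beforehand gives a one-query block-encoding of $X/\sqrt s$, where $X=\sum_j\sigma_j\ket{\psi_j}\bra\bot_j$. Averaging with the adjoint block-encodes $\ii(X-X^\dagger)/(2\sqrt s)$. Terms from different lanes commute, so Lemma~\ref{lem:tools}(d), run for time $2\sqrt s$, implements
\[
e^{X-X^\dagger}=\bigotimes_jO_j^{\sigma_j},\qquad O_j=\exp\big(\ket{\psi_j}\bra\bot-\ket\bot\bra{\psi_j}\big).
\]

Each $O_j$ is a coin with success vector $\sin(\|\psi_j\|)\ket{\psi_j}/\|\psi_j\|$, and $\sin\|\psi_j\|\le\sin1<0.85$. The Taylor series of $\frac12\arcsin$ has nonnegative coefficients. Its truncation at degree $\cO(\log(s/\eta))$ is therefore bounded by $\pi/4$ on $[-1,1]$, and it has error $\cO(\eta/s)$ on $[0,0.85]$. Apply Lemma~\ref{lem:tools}(a) with this polynomial in all lanes at once. The unitary in lane $j$ differs by a rotation of angle $\cO(\eta/s)$ from a coin with success vector exactly $\ket{\psi_j}/2$. Summing the errors and rescaling $\eta$ proves the claim.
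\end{proof}

A call to $U_j^{\pm1}$ is a \emph{lane query}. Thus $s$ lanes that make $t$ lane queries each cost $\tO(t\sqrt s)$ queries in total.

\subsection{Estimating $P_\alpha(\bp)$ from a known upper bound}\label{sec:known}

Suppose that $P_\alpha(\bp)\le R\le\max\{1,n^{1-\alpha}\}$ with $R$ known, and let $\Delta=\eps R$ be the target error. Set $k=\lceil C\log(2n/\eps)\rceil$ and $\eta=2^{-k}$, and run all subroutines with error $\eta$. We never use more than $n$ lanes. All rescaling factors and numbers of calls below are bounded by fixed polynomials in $n/\eps$ and $k$. For a large constant $C$, all errors and failure probabilities proportional to $\eta$ thus sum to less than any required inverse polynomial. We call them \emph{negligible}.

For $q\in(0,1]$, define
\[
M=\begin{cases}\min\{n,1/q\},&\alpha>1,\\ n,&\alpha<1,\end{cases}\qquad
N=\min\{M,R/q^\alpha\},\qquad \lambda=q^\alpha/\Delta,\qquad\bar\lambda=\min\{1,\lambda\}.
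\]
There are $\cO(N)$ labels with $p_i>q/4$, and $\sum_{p_i\le q}p_i^\alpha\le q^\alpha M$.

The \emph{levels} are $q=q_0,q_0/2,q_0/4,\dots$, where $q_0=\min\{1,R^{1/\alpha}\}\ge\max_ip_i$. They end with the first $q$ for which $q^\alpha M\le\Delta/4$. The quantity $q^\alpha M$ is at least $R$ at $q_0$, and it drops by a factor of at most $2^\alpha$ per level. So there are $\cO(k)$ levels, and at each of them
\begin{equation}\label{eq:levels}
\lambda M=\Omega(1),\qquad 1\le N\le M,\qquad\lambda N\le1/\eps .
\end{equation}

For a label $i$ in a lane's set, asking for success with label $i$ gives a coin of probability $p_i/4$. Amplitude estimation~\cite{bhmt}, with a coherent median, yields a \emph{threshold test} that uses $\tO(q^{-1/2})$ lane queries. Its acceptance probability $\vartheta_q(p_i)$ depends only on $p_i$. It is at least $1-\eta$ for $p_i\ge q$ and at most $\eta$ for $p_i\le q/2$. Put
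\[
\chi_q=\vartheta_q(1-\vartheta_{2q}),\qquad F_q(A)=\sum_{i\in A}p_i^\alpha\chi_q(p_i),\qquad F=\sum_qF_q([n]).
\]
The window $\chi_q$ is at most $\eta$ outside $(q/2,2q)$. It differs from $\vartheta_q-\vartheta_{2q}$ by $\vartheta_{2q}(1-\vartheta_q)\le\eta$. Telescoping over the levels gives
\begin{equation}\label{eq:bias}
|F-P_\alpha(\bp)|\le\Delta/4+\cO(k\eta R)\le\Delta/2 .
\end{equation}

For fixed $c>0$, run the two threshold tests and the polynomial of Lemma~\ref{lem:power}, with $\beta=\sqrt{q/2}$, on separate registers. This gives a \emph{window coin}, controlled by $i$, that uses $\tO(q^{-1/2})$ lane queries. Up to negligible error, its probability is
\begin{equation}\label{eq:window}
\kappa_c(p_i/q)^c\chi_q(p_i),\qquad\kappa_c=2^{-3c-2}.
\end{equation}

\begin{algorithm}[ht]
\caption{Applying the phase $e^{\ii\tau F_q([n])}$ to a control qubit}\label{alg}
Let $B$ be the largest power of two not exceeding $\max\{1,\min\{s,\lambda M\}\}$ if $\lambda\le1$, or $N$ if $\lambda>1$\;
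Hash $[n]$ into $B$ buckets, $k$-wise independently\;
\For{each batch of at most $s$ buckets, with one lane for each bucket $A$}{
Build a short list $\mathcal L\subseteq A$ and a sampler for $A\setminus\mathcal L$\;
\eIf{$\lambda\le1$}{Apply the phase $e^{\ii\tau F_q(A\setminus\mathcal L)}$ using the sampler\;}{Add to $\mathcal L$ all labels of $A$ with $p_i\ge q/2$\;}
Apply the phase $e^{\ii\tau F_q(\{i\})}$ for each $i\in\mathcal L$, and reset the lane\;
}
\end{algorithm}

\begin{lemma}\label{lem:level}
For each level $q$ and $0<\tau\le2/\Delta$, Algorithm~\ref{alg} applies $\operatorname{diag}(1,e^{\ii\tau F_q([n])})$ to a control qubit with negligible error. It uses $\tO(sw)$ qubits and $\tO(C_q)$ queries, where
\begin{equation}\label{eq:Cq}
C_q=\frac{\bar\lambda\sqrt{MN}+\lambda N}{\sqrt{qs}}+\frac{\sqrt{\bar\lambda M}+\lambda\sqrt N}{\sqrt q}.
\end{equation}
\end{lemma}

\begin{proof}
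In both cases $B\le M\le n$. By Lemma~\ref{lem:hash}, except with negligible probability, every bucket $A$ has the following properties:
\begin{enumerate}
\item[(i)] it has $\cO(kn/B)$ labels;
\item[(ii)] it has $\cO(N/B+k)$ labels with $p_i>q/4$;
\item[(iii)] it has $\cO(k)$ labels with $p_i>1/B$, and its other labels have total probability $\cO(k/B)$.
\end{enumerate}

\emph{The sampler.} If $M=n$, let $\mathcal L=\emptyset$ and $c=\alpha$. By (i), a query-free circuit outputs each $i\in A$ with probability $\gamma/n$, and otherwise fails, for a known $\gamma=\widetilde\Theta(B)$.

If $M=1/q<n$, let $c=\alpha-1$ and start with $\mathcal L=\emptyset$. Apply Lemma~\ref{lem:tools}(c), with $a_0=1/(4B)$, to the event that the lane's coin succeeds with a label outside $\mathcal L$. Measure, and add the label to $\mathcal L$ if this event occurs. While a label with $p_i>1/B$ is unlisted, (iii) shows that the trial lists such a label with probability $\Omega(1/k)$. By a Chernoff bound, $\cO(k^2)$ trials list all of them, except with negligible probability. This takes $\tO(\sqrt B)\le\tO(q^{-1/2})$ lane queries. The unlisted mass is now $\cO(k/B)$. Lemma~\ref{lem:tools}(b), or the coin itself if $B=\cO(k)$, then outputs each $i\in A\setminus\mathcal L$ with probability $\gamma p_i$, for a known $\gamma=\widetilde\Theta(B)$. Each use takes $\tO(q^{-1/2})$ lane queries.

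\emph{Listed labels.} For $i\in\mathcal L$, use \eqref{eq:window} with exponent $\alpha$. Lemma~\ref{lem:phase} applies $e^{\ii\tau F_q(\{i\})}$ with $\tO(\lambda+1)$ calls to this coin. The list always has polylogarithmic length.

\emph{The case $\lambda\le1$.} Follow the sampler by the window coin with exponent $c$. For either sampler, the combined coin has probability
\[
a=\frac{\kappa_c\gamma}{Mq^\alpha}F_q(A\setminus\mathcal L)=\tO\Big(\frac{N+B}M\Big),
\]
up to negligible error, by (ii). The required phase is $e^{\ii\tau'a}$ with $\tau'=\tO(\lambda M/B)$. Since $\lambda\le1$ and $B=\cO(\lambda M)$, Lemma~\ref{lem:phase} needs
\[
\tO\big(\lambda\sqrt{MN}/B+\sqrt{\lambda M/B}\big)
\]
calls, of $\tO(q^{-1/2})$ lane queries each. This bound also covers building and processing the list. There is a single batch of $B$ lanes, so the query cost is
\[
\tO\big((\lambda\sqrt{MN/B}+\sqrt{\lambda M})/\sqrt q\big).
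\]
This is $\tO(C_q)$, because $1/B=\cO(1/s+1/(\lambda M))$ and $N\le M$.

\emph{The case $\lambda>1$.} Now $B=\Theta(N)$, so each bucket has $\cO(k)$ labels with $p_i>q/4$. Form a coin that runs the sampler, rejects listed labels, and applies the threshold test $\vartheta_{q/2}$. While a label with $p_i\ge q/2$ is unlisted, its probability is at least $\gamma/(4M)$. Lemma~\ref{lem:tools}(c) and a measurement then produce a new label with $p_i>q/4$, except with negligible probability. After $\cO(k)$ repetitions, all labels with $p_i\ge q/2$ are listed, and $F_q(A\setminus\mathcal L)$ is negligible.

Each lane makes $\tO((\sqrt{M/B}+\lambda)/\sqrt q)$ lane queries. There are $\lceil B/s\rceil$ batches of at most $\min\{s,B\}$ lanes. The query cost is therefore
\[
\tO\left(\Big(\frac N{\sqrt s}+\sqrt N\Big)\frac{\sqrt{M/N}+\lambda}{\sqrt q}\right)=\tO(C_q).
\]

All lanes share the control qubit, so their phases multiply. The measured steps do not involve that qubit, and each phase step restores its workspace. Hence the measurements and resets disturb it only negligibly. Each lane uses $\tO(w)$ qubits.
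\end{proof}

\begin{lemma}\label{lem:known}
Given $R$ as above, one can estimate $P_\alpha(\bp)$ to error $\eps R$ with probability at least $2/3$, using $\tO(sw)$ qubits and $\tO(\max_qC_q)$ queries.
\end{lemma}

\begin{proof}
Running Algorithm~\ref{alg} at all levels applies $e^{\ii\tau F}$. We use iterative phase estimation~\cite{kitaev}. For each $\tau=2^j/R$ with $0\le j\le\lceil\log_2(1/\eps)\rceil$, we determine $\tau F$ modulo $2\pi$ to within $1/4$ by $\cO(k)$ Hadamard tests. Since $0\le F\le2R$, there is no ambiguity at $j=0$. Each estimate resolves the multiple of $2\pi$ in the next. The last one gives $F$ to within $\Delta/4$, and \eqref{eq:bias} completes the proof.
\end{proof}

\subsection{Removing the upper bound by binary search}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We use the search of~\cite{xgl}. Start from $R=\max\{1,n^{1-\alpha}\}$, and estimate $P_\alpha$ to error $R/8$. If the estimate is at most $3R/8$, then $P_\alpha\le R/2$, so halve $R$ and repeat. Otherwise $R/4<P_\alpha\le R$, and we stop. Abort if $R$ falls below $\min\{1,n^{1-\alpha}\}$. A last estimate with error $\min\{1,|\alpha-1|\}\eps R/8$ gives $H_\alpha$ to within $\eps$. There are $\cO(\log n)$ estimates, and taking medians makes them all correct with probability at least $1-\delta$.

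It remains to bound $C_q$ for $R\ge n^{1-\alpha}$. Write $y=nq$. Then $\lambda\le y^\alpha/(\eps n)$ and $M/q=n^2\min\{y^{-1},y^{-2}\}$. If $y\le1$ or $\alpha\le2$, it follows that $\bar\lambda M/q\le n/\eps$. If $y\geq1$ and $\alpha>2$, then $\bar\lambda\le\lambda^{2/\alpha}$ gives $\bar\lambda M/q\le n^2/(\eps n)^{2/\alpha}$. Together with \eqref{eq:levels}, this yields
\[
\sqrt{\bar\lambda M/q}\le\Xi\sqrt{n/\eps},\qquad
\bar\lambda\sqrt{MN/q}\le\sqrt{\bar\lambda M/q}\,\sqrt{\lambda N}\le\Xi\sqrt n/\eps .
\]
Next, $\lambda N\le\min\{1,y^\alpha\}/\eps$, so $\lambda N/\sqrt q\le\sqrt n/\eps$. Finally, since $q\le R^{1/\alpha}$,
\[
\frac{\lambda^2N}q\le\frac{q^{\alpha-1}}{\eps^2R}\le\frac{R^{-1/\alpha}}{\eps^2}\le\frac{n^{1-1/\alpha}}{\eps^2}.
\]
Substituting into \eqref{eq:Cq} gives \eqref{eq:large}. This bound is nonincreasing in $\eps$, so it also covers the search steps.
\end{proof}

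\section{SPACE-BOUNDED R\'ENYI ENTROPY ESTIMATOR ($0<\alpha<1$)}\label{sec:small}

\begin{theorem}\label{thm:small}
Fix $0<\alpha<1$. For any $\eps,\delta\in(0,1)$ and any integer $s\ge1$, one can estimate $H_\alpha(\bp)$ to additive error $\eps$ with probability at least $1-\delta$ using $\tO(sw)$ qubits and $\tO(\mathcal T_\alpha(n,\eps,s))$ queries to a purified oracle of width $w$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:known} and the same search. Now $M=n$ and $R\ge1$. By \eqref{eq:levels}, every level has $q=\Omega((\Delta/n)^{1/\alpha})$. Hence
\[
\sqrt{\lambda n/q}=\sqrt{nq^{\alpha-1}/\Delta}=\cO\big((n/\eps)^{1/(2\alpha)}\big).
\]
The other three terms of \eqref{eq:Cq} sum to at most $X_q(2/\sqrt s+1/\sqrt n)$, where
\[
X_q=\lambda\sqrt{nN/q}=\Delta^{-1}\min\big\{nq^{\alpha-1/2},\sqrt{nR}\,q^{(\alpha-1)/2}\big\}.
\]
This decreases for $q\ge(R/n)^{1/\alpha}$ and is monotone below that point. Evaluating it there and at the smallest possible level gives
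\[
X_q=\cO\big(n^{1/(2\alpha)}/\eps+(n/\eps)^{1/(2\alpha)}\big).
\]
So $C_q=\cO(\mathcal T_\alpha(n,\eps,s))$.
\end{proof}

\section{LOWER BOUNDS}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix a non-integer $\alpha>0$. Let $n$ be sufficiently large and $0<\eps\le(\log n)^{-2\alpha-4}$. Every $S$-qubit algorithm that estimates $H_\alpha$ to additive error $\eps$ with probability at least $2/3$ makes $\widetilde\Omega(\mathcal T_\alpha(n,\eps,S))$ queries. This holds for each oracle width $w\ge\lceil\log_2n\rceil$.
\end{theorem}

\begin{theorem}\label{thm:needle}
Fix $\alpha>1$. Let $n$ be sufficiently large and $1/n\le\eps<1$. Every algorithm with $T$ queries and $S$ qubits that estimates $H_\alpha$ to additive error $\eps$ with probability at least $2/3$ has $TS=\widetilde\Omega(n^{1-1/\alpha}/\eps^{1/\alpha})$. This holds already for oracles of width $\cO(\log n)$.
\end{theorem}

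Theorems~\ref{thm:large}--\ref{thm:lower} combine as follows.

\begin{corollary}
Let $w$ be polylogarithmic in $n/\eps$, let $S$ be at least a sufficiently large polylogarithm, and let $\eps\le(\log n)^{-2\alpha-4}$. For $\alpha\in(0,1)\cup(1,2)$, estimating $H_\alpha$ with $S$ qubits has query complexity $\widetilde\Theta(\mathcal T_\alpha(n,\eps,S))$. The same holds for non-integer $\alpha>2$ when $\eps\le1/n$.
\end{corollary}

For $\alpha<2$ and larger $\eps$, up to a small constant, \eqref{eq:oldlower} already matches the upper bounds.

Both proofs use a random curve of oracles. We show that the state of an algorithm with few qubits changes slowly along this curve.

\subsection{A random curve of oracles}

Take orthonormal vectors $\ket{\mathbf0}$ and $\ket{j,b}$, for $j\in[d]$ and $b\in\{0,1\}$. We call $j$ a \emph{site}. For $z$ in the span of the $\ket{j,b}$, define
\[
O(z)=\exp\big(\ket z\bra{\mathbf0}-\ket{\mathbf0}\bra z\big),\qquad\text{so that}\qquad
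O(z)\ket{\mathbf0}=\cos\|z\|\,\ket{\mathbf0}+\frac{\sin\|z\|}{\|z\|}\ket z .
\]
Fix $r\in(0,\pi/2]$, and put $q=r^2/d$ and $L=\lceil\log_2d\rceil+2$. Let $\omega=(\varphi_j,\theta_j)_{j\in[d]}$ consist of independent angles. Each $\varphi_j$ is uniform, and each $\theta_j$ has density $(1+\cos4L\theta)/(2\pi)$. For $x\in\mathbb R/2\pi\mathbb Z$, set
\begin{equation}\label{eq:curve}
\ket{z(x)}=\sqrt q\sum_{j=1}^de^{\ii\varphi_j}\big(\cos(\theta_j+x)\ket{j,0}+\sin(\theta_j+x)\ket{j,1}\big).
\end{equation}
If $V_x$ rotates the plane of every site by $x$ and fixes $\ket{\mathbf0}$, then $O(z(x))=V_xO(z(0))V_x^\dagger$. A channel that makes $t$ queries to this oracle is thus a trigonometric polynomial in $x$ of degree at most $4t$. The next lemma shows that its effective degree is much smaller.

\begin{lemma}\label{lem:band}
There is an absolute constant $c_0>0$ with the following property. Let $K\ge1$ and $t\le c_0\sqrt{K/q}$. Consider an algorithm, of any size, that starts from a fixed state and makes $t$ queries to $O(z(x))$. Let $f(x,\omega)=\sum_\nu f_\nu(\omega)e^{\ii\nu x}$ be the final expectation of a fixed Hermitian observable of norm at most $1$. Then
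\[
\E_\omega\sum_{|\nu|\ge2KL}|f_\nu(\omega)|^2\le4e^{2-K}.
\]
\end{lemma}

The proof is in the Appendix. Because the tail is exponentially small, we can control all memory states at once.

\begin{lemma}\label{lem:speed}
Let $K_0=C_0\log(10/q)$ for a sufficiently large absolute constant $C_0$. Consider a $T$-query algorithm with final state $\rho(x,\omega)$, and let $f$ be the expectation of a fixed Hermitian observable of norm at most $1$. Then
\begin{equation}\label{eq:speed1}
\E_\omega\sup_x|\partial_xf|=\cO\big(L(K_0+qT^2)\big).
\end{equation}
If the algorithm uses $S$ qubits and $K=K_0+C_0S$, then also
\begin{equation}\label{eq:speed2}
\big(\E_\omega\sup_x\|\partial_x\rho\|_1^2\big)^{1/2}=\cO\big(L(K+T\sqrt{qK})\big).
\end{equation}
\end{lemma}

\begin{proof}
We begin with \eqref{eq:speed2}. For a linear map $\Lambda$ on $S$-qubit matrices, let $\|\Lambda\|$ be the maximum of $\|\Lambda(\sigma)\|_1$ over density matrices $\sigma$. Expanding the input and the output in Pauli matrices gives
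\begin{equation}\label{eq:pauli}
\|\Lambda\|\le\sum_{P,P'}\big|\tr[P'\Lambda(P/2^S)]\big| .
\end{equation}
This sum has $16^S$ terms.

Cut the algorithm into $\lceil T/t\rceil$ segments of at most $t=\lfloor c_0\sqrt{K/q}\rfloor\ge1$ queries. Write the channel of one segment as $\Lambda=\Lambda^{\rm lo}+\Lambda^{\rm hi}$, where $\Lambda^{\rm hi}$ contains the frequencies $|\nu|\ge2KL$. Each $P/2^S$ is a convex combination of states and their negatives. So the bound of Lemma~\ref{lem:band} applies to each $\tr[P'\Lambda(P/2^S)]$.

By Cauchy--Schwarz, a trigonometric polynomial $g$ of degree at most $4t$ satisfies $\sup|g|+\sup|g'|=\cO(t^{3/2})(\sum_\nu|g_\nu|^2)^{1/2}$. With \eqref{eq:pauli}, it follows that $\sup_x\|\Lambda^{\rm hi}\|+\sup_x\|\partial_x\Lambda^{\rm hi}\|$ has $L^2(\omega)$-norm
\[
\cO\big(16^St^{3/2}e^{-K/2}\big).
\]
This is at most $1$ when $C_0$ is large.

Bernstein's inequality states that $\sup|g'|\le(\deg g)\sup|g|$ for a trigonometric polynomial $g$. Apply it to $\tr[E\Lambda^{\rm lo}(\sigma)]$ for every state $\sigma$ and every $\|E\|\le1$. Since $\|\Lambda\|=1$, we get
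\[
\sup_x\|\partial_x\Lambda\|\le2KL\big(1+\sup_x\|\Lambda^{\rm hi}\|\big)+\sup_x\|\partial_x\Lambda^{\rm hi}\| .
\]
The right side has $L^2(\omega)$-norm $\cO(KL)$. By the product rule and the contractivity of channels, $\|\partial_x\rho\|_1$ is at most the sum of $\|\partial_x\Lambda\|$ over the segments. There are $\cO(1+T\sqrt{q/K})$ segments, which proves \eqref{eq:speed2}.

For \eqref{eq:speed1}, apply the same argument directly to $f$, with one segment and $K=K_0+qT^2/c_0^2$. No Pauli expansion is needed.
\end{proof}

\subsection{The tradeoff for non-integer orders}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d=\lfloor(n-1)/2\rfloor$, and identify $\ket{\mathbf0}$ and the $\ket{j,b}$ with distinct labels. Then $O(z(x))$ is a purified oracle, with the phases absorbed into the $\ket{\phi_i}$. Its power sum is
\[
P(x)=\cos^{2\alpha}r+\frac{\sin^{2\alpha}r}{d^\alpha}\sum_jh(\theta_j+x),\qquad h(\theta)=|\cos\theta|^{2\alpha}+|\sin\theta|^{2\alpha}.
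\]
Write $H(x)$ for its entropy.

\emph{The entropy changes along the curve.} The mean of $h(\theta_j+x)$ is a constant plus $\hat h\cos4Lx$, where the beta integral gives
\[
\hat h=\frac1{2\pi}\int_0^{2\pi}h(\theta)\cos(4L\theta)\,d\theta
=\frac{2\,\Gamma(2\alpha+1)}{4^\alpha\,\Gamma(1+\alpha+2L)\,\Gamma(1+\alpha-2L)} .
\]
By the reflection formula, $|1/\Gamma(1+\alpha-2L)|=\Gamma(2L-\alpha)|\sin\pi\alpha|/\pi$. Since $\alpha$ is not an integer, $|\hat h|=\Theta(L^{-2\alpha-1})$. With $x_1=\pi/(4L)$,
\[
\E_\omega[P(0)-P(x_1)]=2\hat h\,d^{1-\alpha}\sin^{2\alpha}r .
\]

Let $\mu_0=\eps\log^{2\alpha+3}(n/\eps)$. Our hypotheses give $\mu_0\le1$. Choose the parameters as follows.
\begin{itemize}
\item For $\alpha>1$, take $r=\pi/2$ and $\mu=1$. Then $q=\Theta(1/n)$ and $P\le2d^{1-\alpha}$.
\item For $\alpha<1$, take any $\mu\in[\mu_0,1]$ and define $r$ by $d^{1-\alpha}\sin^{2\alpha}r=\mu$. Then $q=\Theta((\mu/n)^{1/\alpha})$ and $P\le3$.
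\end{itemize}
In both cases, $D=|H(0)-H(x_1)|$ satisfies $\E_\omega D=\Omega(\mu L^{-2\alpha-1})$.

\emph{The output must follow it.} Let $\widetilde H$ be the output of the algorithm, and let $f(x,\omega)$ be the expectation of $e^{\ii\widetilde H/(2\eps)}$. Correctness implies
\[
\operatorname{Re}\big(f\,e^{-\ii H(x)/(2\eps)}\big)\ge\tfrac23\cos\tfrac12-\tfrac13>\tfrac14 .
\]
So $f$ changes by more than $1/2$ between two points whose entropies differ by exactly $2\pi\eps$. As $H$ is continuous, the total variation of $f$ on $[0,x_1]$ is at least $\frac12\lfloor D/(2\pi\eps)\rfloor$. Therefore $D/\eps=\cO(1+L^{-1}\sup_x|\partial_xf|)$.

Put $Y=\mu/(\eps L^{2\alpha+1})$. Averaging over $\omega$ and applying Lemma~\ref{lem:speed} to the real and imaginary parts of $f$ gives
\begin{equation}\label{eq:Y}
Y=\cO(K_0+qT^2),\qquad Y=\cO(K+T\sqrt{qK}).
\end{equation}
Here $K_0=\cO(\log(n/\eps))$, while $Y=\Omega(\log^2(n/\eps))$. For large $n$, the first inequality thus gives $T=\Omega(\sqrt{Y/q})$. We also have $T=\Omega(Y/\sqrt{qK})$. This follows from the second inequality if $K$ is below a small constant times $Y$, and from the preceding bound otherwise. Since $K=\tO(S)$,
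\[
T=\widetilde\Omega\Big(\frac{\mu}{\eps\sqrt{qS}}+\sqrt{\frac{\mu}{\eps q}}\Big).
\]
For $\alpha>1$, these are the first two terms of \eqref{eq:T}. For $\alpha<1$, the choice $\mu=1$ gives the first term and $\mu=\mu_0$ gives the second.

\emph{The third term.} This bound is known~\cite{xgl,xgwl}; we recall the argument. Give one label probability $\tau$ if $\alpha>1$, or $1-\tau$ if $\alpha<1$, and spread the rest uniformly. For $\tau=\Theta(n^{-|\alpha-1|/\alpha})$, the two parts contribute comparably to $P_\alpha$. Since $\tau=o(1)$, we have $|\tau\,dH_\alpha/d\tau|=\Omega(1)$. Multiplying $\tau$ by a suitable $1+\Theta(\eps)$ thus changes the entropy by more than $2\eps$. The two distributions have oracles that differ by a rotation of angle $\cO(\eps\sqrt\tau)$. The hybrid argument gives $T=\Omega(1/(\eps\sqrt\tau))$, as required.
\end{proof}

\subsection{Detecting one heavy label}

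\begin{proof}[Proof of Theorem~\ref{thm:needle}]
We may assume $T\le n$. Use \eqref{eq:curve} with $d=n^2$ and $r=\pi/2$. Split the sites into $n$ groups of size $n$. All basis vectors of group $i$ carry label $i$, with distinct nonzero garbage strings. Follow $O(z)$ by a fixed unitary that leaves these vectors alone and sends $\ket{\mathbf0}$ to a uniform superposition of labels with zero garbage. At $z=z(0)$, the resulting distribution is uniform.

\emph{The perturbed oracle.} Let $v_i$ be the part of $z'(0)$ in group $i$. It is orthogonal to $z$ site by site, and $\|v_i\|^2=r^2/n$. Put $m=C(\eps n)^{1/\alpha}$ for a large constant $C$, so that $m\le n$ for large $n$. The oracle for $z+\sqrt m\,v_i$ generates a mixture of the uniform distribution and the point mass at $i$. The point mass has weight
\[
\beta=\frac m{n+m}\sin^2\!\Big(\frac\pi2\sqrt{1+m/n}\Big)\in\Big[\frac m{4n},\frac mn\Big].
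\]
For this mixture, using $\eps n\ge1$,
\[
n^{\alpha-1}P_\alpha\ge(1-\beta)^\alpha+n^{\alpha-1}\beta^\alpha\ge1+\big((C/4)^\alpha-\alpha C\big)\eps .
\]
For large $C$, its entropy is below $\log n-2\eps$. Let $\rho_t(z)$ be the state after $t$ queries and the channel that follows them. For all $\omega$ and $i$, correctness gives
\begin{equation}\label{eq:dist}
\|\rho_T(z+\sqrt m\,v_i)-\rho_T(z)\|_1\ge2/3 .
\end{equation}

\emph{First-order changes.} Let $X_{t,i}$ be the derivative of $\rho_t$ at $z$ in the direction $v_i$. Fix signs $y\in\{\pm1\}^n$. Reversing $x$ at a site amounts to negating $\theta_j$, which preserves its law, and negating $\ket{j,1}$, which the algorithm's channels can absorb. So \eqref{eq:speed2} also applies to the curve that moves group $i$ by $y_ix$. As $T\sqrt q=\cO(1)$, it gives
\[
\E_\omega\Big\|\sum_iy_iX_{t,i}\Big\|_1^2=\cO(K^2L^2),\qquad K=\cO(S+\log n).
\]
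The trace class has cotype two~\cite{tj}: for any matrices $X_i$ and uniform signs, $\sum_i\|X_i\|_1^2=\cO(\E_y\|\sum_iy_iX_i\|_1^2)$, with an absolute constant. For uniform $i$, and with $\kappa=\sqrt{m/n}$, we conclude that
\begin{equation}\label{eq:first}
\E_{\omega,i}\|\sqrt m\,X_{t,i}\|_1=\cO(KL\kappa).
\end{equation}

\emph{The remainder.} Let $e_t=\rho_t(z+\sqrt m\,v_i)-\rho_t(z)-\sqrt m\,X_{t,i}$, so that $e_0=0$. Let $\mathcal C$ and $\mathcal C'$ be the channels of step $t+1$ for the two oracles. Let $\dot{\mathcal C}$ be the derivative at $z$ in the direction $\sqrt m\,v_i$. Then
\[
e_{t+1}=\mathcal C'e_t+(\mathcal C'-\mathcal C)\sqrt m\,X_{t,i}+(\mathcal C'-\mathcal C-\dot{\mathcal C})\rho_t(z).
\]
The anti-Hermitian generators of the two oracles differ by $\cO(\kappa)$. Hence the maps in the last two terms have induced trace norms $\cO(\kappa)$ and $\cO(\kappa^2)$. By \eqref{eq:first}, $\E\|e_T\|_1=\cO(TKL\kappa^2)$.

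Now \eqref{eq:dist} gives $1=\cO(KL\kappa+TKL\kappa^2)$. The ordinary hybrid argument gives $T\kappa=\Omega(1)$, so the second term absorbs the first. Therefore $TKL=\Omega(n/m)$, which is the claim.
\end{proof}

\appendix[Proof of Lemma~\ref{lem:band}]

We regard $f$ as a vector in $\mathcal D=L^2(x)\otimes\mathcal F^{\otimes d}$. Here $x$ is uniform, and $\mathcal F$ is the $L^2$-space of one pair $(\varphi,\theta)$. We define a potential on $\mathcal D$ and show that each query changes it slowly. We then use the fact that $f$ is real.

\emph{The potential.} Put $u_\pm=e^{\ii(\varphi\pm\theta)}$ and $\ket{j,\pm}=(\ket{j,0}\mp\ii\ket{j,1})/\sqrt2$. Then
\[
\ket{z(x)}=\sqrt{q/2}\sum_{j,\pm}A_{j,\pm}\ket{j,\pm},\qquad A_{j,\pm}=e^{\pm\ii x}u_\pm(\varphi_j,\theta_j).
\]
We view $A_{j,\pm}$ as a unitary multiplication operator on $\mathcal D$.

The monomials $u_+^au_-^b$ with $a,b\ge0$ and $a+b<L$ are orthonormal in $\mathcal F$. Indeed, monomials of different degrees have different frequencies in $\varphi$. Distinct monomials of equal degree differ by a nonzero frequency in $\theta$ of size less than $2L$, and every such frequency has mean zero under the law of $\theta$.

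Define commuting self-adjoint operators $\mathsf g$ and $\mathsf m$ on $\mathcal F$ by
\[
\mathsf g\,u_+^au_-^b=2^{a+b-L}u_+^au_-^b,\qquad \mathsf m\,u_+^au_-^b=(a-b)u_+^au_-^b\qquad(a+b<L),
\]
with $\mathsf g=1$ and $\mathsf m=0$ on the orthogonal complement of these monomials. On $\mathcal D$, let
\[
\mathsf N=-\ii\partial_x,\qquad\mathsf W=\sum_j\mathsf g_j,\qquad\mathsf Q=\mathsf N-\sum_j\mathsf m_j,\qquad\Phi=\min\{K,\mathsf W+|\mathsf Q|/L\}.
\]
These operators commute and have a common orthonormal eigenbasis. We write $\mathbf1[\cdot]$ for spectral projectors.

\emph{One site.} We claim that, for $\sigma=\pm1$ and $v\in\mathcal D$,
\begin{equation}\label{eq:site}
\big\|(e^{\sigma\Phi}A_{j,\pm}e^{-\sigma\Phi}-A_{j,\pm})v\big\|^2
\le C_1\big\langle v,\mathsf g_j\mathbf1[\mathsf W-\mathsf g_j<K]v\big\rangle
\end{equation}
with an absolute constant $C_1$.

Decompose $\mathcal D$ into sectors according to the eigenvalues $W'$ of $\sum_{l\ne j}\mathsf g_l$ and $Q'$ of $\mathsf N-\sum_{l\ne j}\mathsf m_l$. The operator $A_{j,\pm}$ maps sector $(W',Q')$ to sector $(W',Q'\pm1)$, and $\Phi$ preserves sectors. So it suffices to treat one sector. There the operator on the left of \eqref{eq:site} is an isometry tensored with the operator
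\[
\mathsf B=e^{\sigma\Phi_1}u_\pm e^{-\sigma\Phi_0}-u_\pm
\]
on $\mathcal F$, where
\[
\Phi_0=\min\{K,W'+\mathsf g+|Q'-\mathsf m|/L\},\qquad
\Phi_1=\min\{K,W'+\mathsf g+|Q'\pm1-\mathsf m|/L\}.
\]
If $W'\ge K$, then $\mathsf B=0$. In every case, $\Phi_0$ and $\Phi_1$ are within $2$ of the scalar $\min\{K,W'+|Q'|/L\}$, so $\|\mathsf B\|\le e^4+1$.

Let $\mathcal F'$ be the span of the monomials of degree at most $L-2$. Multiplying one of them by $u_\pm$ doubles its eigenvalue $g$ under $\mathsf g$. It also changes $\mathsf m$ by $\pm1$, which cancels the change in $Q'$. Thus $\mathsf B$ sends it to a monomial times a scalar of size at most $e^g-1\le2g$. Distinct monomials have orthogonal images, so $\|\mathsf B\xi\|\le2\|\mathsf g\xi\|$ for $\xi\in\mathcal F'$. On the orthogonal complement of $\mathcal F'$ we have $\mathsf g\ge1/2$, so $\|\mathsf B\xi\|\le2(e^4+1)\|\mathsf g\xi\|$ there. Both subspaces are invariant under $\mathsf g$, and $\mathsf g^2\le\mathsf g$. This proves \eqref{eq:site}.

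\emph{One query.} Since $\mathsf g_j\le1$,
\[
\sum_j\mathsf g_j\mathbf1[\mathsf W-\mathsf g_j<K]\le\mathsf W\,\mathbf1[\mathsf W<K+1]\le2K .
\]
Let $Z=\sqrt{q/2}\sum_{j,\pm}A_{j,\pm}\otimes\ket{j,\pm}$. Summing \eqref{eq:site} gives $\|e^{\sigma\Phi}Ze^{-\sigma\Phi}-Z\|^2\le2C_1qK$ for both signs $\sigma$. The oracle is $e^G$, where $G=Z\bra{\mathbf0}-\ket{\mathbf0}Z^\dagger$ is anti-Hermitian. Hence $e^\Phi Ge^{-\Phi}=G+\mathcal E$ with $\|\mathcal E\|\le C_2\sqrt{qK}$, and
\begin{equation}\label{eq:query}
\|e^\Phi e^{\pm G}e^{-\Phi}\|=\|e^{\pm(G+\mathcal E)}\|\le e^{C_2\sqrt{qK}}.
\end{equation}
The same bound holds for controlled queries.

\emph{The whole algorithm.} Purify the initial state and the channels. Then $f=\bra\zeta\mathcal A^\dagger E\mathcal A\ket\zeta$ for a fixed unit vector $\zeta$, a $t$-query unitary circuit $\mathcal A$, and the observable $E$. So $f$ is obtained from $1\otimes\zeta$ by $2t$ queries and by contractions that commute with $\Phi$. The constant function $1$ is an eigenvector of $\Phi$ with eigenvalue $d2^{-L}\le1$. With $c_0=1/(4C_2)$, \eqref{eq:query} gives $\|e^\Phi f\|\le e^{1+K/2}$. Therefore
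\begin{equation}\label{eq:tail}
\big\|\mathbf1[\mathsf W+|\mathsf Q|/L\ge K]f\big\|\le e^{1-K/2}.
\end{equation}

\emph{Using that $f$ is real.} Let $\mathsf R^+$ and $\mathsf R^-$ count the sites with positive and with negative frequency in $\varphi_j$. They commute with all the operators that define $\Phi$. A function with negative frequency in $\varphi$ is orthogonal to all our monomials, so $\mathsf R^-\le\mathsf W$. By \eqref{eq:tail},
\[
\|\mathbf1[\mathsf R^-\ge K]f\|\le e^{1-K/2}.
\]
Complex conjugation fixes $f$, preserves norms, and exchanges $\mathsf R^+$ with $\mathsf R^-$. So the same bound holds for $\mathsf R^+$.

Finally, $\|\mathsf m_j\|\le L$, and $\mathsf m_j$ vanishes unless site $j$ has positive frequency. Hence $|\mathsf N|\le|\mathsf Q|+L\mathsf R^+$. If $|\mathsf N|\ge2KL$, then $|\mathsf Q|\ge KL$ or $\mathsf R^+\ge K$. It follows that
\[
\big\|\mathbf1[|\mathsf N|\ge2KL]f\big\|\le2e^{1-K/2},
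\]
and squaring proves the lemma.\qed

\end{document}
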